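# A Short Convergence Proof for Monotone FISTA with Variable Acceleration

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of the convergence theorem of Zibetti, Helou, Regatte and Herman for monotone FISTA with variable acceleration (MFISTA-VA). The cost is the sum of a differentiable convex function and a convex function, and is assumed to have a minimizer. The acceleration parameters $\eta_k$ are assumed to be defined and positive, as the hypothesis of the original theorem guarantees. The proof replaces the output of the proximal-gradient step by a relaxed point, which absorbs $\eta_k$ in both the momentum formula and the basic inequality. One chain of three inequalities then bounds the cost with no monotonicity assumption on the ratios $L_k/\eta_k$, where $1/L_k$ is the step-size. The two original bounds, for nondecreasing and for nonincreasing ratios, are special cases with unchanged constants.

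**Keywords:** proximal-gradient methods; FISTA; over-relaxation; convergence rate; compressed sensing

## I. INTRODUCTION

Compressed sensing shortens magnetic resonance scans by recovering images from undersampled data [1]. The recovery usually requires a minimizer $x^*\in\mathbb{C}^n$ of

$$\Psi(x)=f(x)+\phi(x),\tag{1}$$

where $f:\mathbb{C}^n\to\mathbb{R}$ is convex and differentiable and $\phi:\mathbb{C}^n\to\mathbb{R}$ is convex. Typically $f$ is a least-squares data term and $\phi$ is an $\ell_1$ or nuclear-norm penalty. We assume throughout that $x^*$ exists. We write $\langle\cdot,\cdot\rangle$ for the real part of the complex scalar product; see the Appendix.

Proximal-gradient methods work with the surrogate

$$Q_L(x,y):=f(y)+\langle\nabla f(y),x-y\rangle+\phi(x)+\frac L2\|x-y\|^2,\qquad L>0,\tag{2}$$

whose unique minimizer in $x$ is denoted by $P_L(y)$. Beck and Teboulle combined this step with Nesterov's momentum [2] to obtain FISTA [3] and its monotone version MFISTA [4]. A further momentum term appears in the optimized gradient method of Kim and Fessler [5] and in the over-relaxed method of Yamagishi and Yamada [6]. In MFISTA-VA, due to Zibetti, Helou, Regatte and Herman [7], the size of that term is set by a parameter $\eta_k$, computed from the gap between the surrogate and the cost.

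The main result of [7] is its Theorem 5. Under a condition that makes $\eta_k$ positive, it gives one $O(1/k^2)$ bound when the ratios $L_k/\eta_k$ are nondecreasing and another when they are nonincreasing. Helou, Zibetti and Herman [8] later extended the nondecreasing case to a larger family of methods, using the same pattern of proof. Wang and Peypouquet [9] analyzed the same momentum formula with constant parameters. Each of these proofs uses two test points per iteration, and carries the extra momentum term through an expansion of squared norms.

Our contribution is a proof of the whole of [7, Theorem 5] in which $\eta_k$ is absorbed before the iterations are analyzed. It needs one test point per iteration and no distinction of cases. The remaining ingredients are known. The single test point comes from the analysis of accelerated methods by Tseng [10] and by Chambolle and Dossal [11]; Bauschke and Moursi [12, Appendix A] give a recent compact version for FISTA. Allowing the potential to grow by a controlled factor is a device of variable-metric methods, used for example by Bonettini, Porta and Ruggiero [13, Lemma 3.3]. No result of these papers is assumed below.

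Section II recalls the algorithm and Section III explains the simplification. The complete proof is in Section IV. Section V contains two examples, Section VI compares the proof with earlier ones, and Section VII is a summary.

## II. REVIEW OF MFISTA-VA

The inputs are $x_0\in\mathbb{C}^n$, a positive integer $N$ and positive numbers $L_1,\dots,L_N$. The points $\bar x_k$ may be produced by any procedure. The steps are numbered as in [7, Algorithm 2].

**Algorithm 1** MFISTA-VA

1. **set** $t_1=1$
2. **set** $y_1=x_0$
3. **for** $k=1$ to $N$ **do**
4. &emsp;**set** $z_k=P_{L_k}(y_k)$
5. &emsp;**set** $x_k=\arg\min\{\Psi(x):x\in\{\bar x_k,z_k,x_{k-1}\}\}$
6. &emsp;**set** $t_{k+1}=\bigl(1+\sqrt{1+4t_k^2}\bigr)/2$
7. &emsp;**set** $\eta_k=1+2\,\dfrac{Q_{L_k}(z_k,y_k)-\Psi(x_k)}{L_k\|z_k-y_k\|^2}$
8. &emsp;**set** $y_{k+1}=x_k+\frac{t_k-1}{t_{k+1}}(x_k-x_{k-1})+\frac{t_k}{t_{k+1}}(z_k-x_k)+\frac{t_k}{t_{k+1}}(\eta_k-1)(z_k-y_k)$
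9. **end for**

Step 7 presupposes $z_k\ne y_k$, and we assume this, as [7] does implicitly. (If $z_k=y_k$, then $z_k$ already minimizes $\Psi$, by Proposition 1 below.) The convergence condition of [7] is

$$1+2\,\frac{Q_{L_k}(z_k,y_k)-\Psi(z_k)}{L_k\|z_k-y_k\|^2}>0.\tag{3}$$

Step 6 gives $t_{k+1}(t_{k+1}-1)=t_k^2$ and $t_{k+1}\ge t_k+\frac12$. Hence $t_k\ge(k+1)/2$.

## III. THE PROPOSED SIMPLIFICATION

For $\eta_k>0$, define the *relaxed point* and the *ratio*

$$w_k:=y_k+\eta_k(z_k-y_k),\qquad c_k:=L_k/\eta_k.\tag{4}$$

The last two terms of Step 8 add up to $\frac{t_k}{t_{k+1}}(w_k-x_k)$. So Step 8 is the momentum formula of MFISTA with $w_k$ in place of $z_k$. Multiplied by $t_{k+1}$, it reads

$$t_{k+1}y_{k+1}-(t_{k+1}-1)x_k=t_kw_k-(t_k-1)x_{k-1}.\tag{5}$$

The same point explains Step 7. The proximal-gradient step supplies an affine lower bound for $\Psi$, and Step 7 says that this bound takes the value $\Psi(x_k)$ at the midpoint of $y_k$ and $w_k$. In other words, $w_k$ is the mirror image of $y_k$ in the hyperplane on which the bound equals $\Psi(x_k)$. This is a step of Polyak's type [14], with relaxation factor 2.

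An affine function that vanishes on this hyperplane is a multiple of $\|w_k-x\|^2-\|y_k-x\|^2$. We therefore obtain the usual three-point inequality of FISTA, with $w_k$ and $c_k$ in place of $z_k$ and $L_k$ and with no remainder. Lemma 2 makes this precise.

## IV. CONVERGENCE ANALYSIS

We begin with the standard optimality condition for a proximal step, proved here for completeness.

**Proposition 1.** *Let $h:\mathbb{C}^n\to\mathbb{R}$ be convex, let $L>0$, and let $z$ minimize $h(\cdot)+\frac L2\|\cdot-y\|^2$. Then $h(x)\ge h(z)+L\langle y-z,x-z\rangle$ for every $x$.*

*Proof:* For $0<\tau\le1$, compare $z$ with $z+\tau(x-z)$. By the convexity of $h$,

$$0\le\tau\bigl(h(x)-h(z)\bigr)+\tau L\langle z-y,x-z\rangle+\tfrac12\tau^2L\|x-z\|^2.$$

Divide by $\tau$ and let $\tau\to0$. ■

**Lemma 2.** *If $\eta_k>0$, then, for every $x\in\mathbb{C}^n$,*

$$2\Psi(x_k)+c_k\|w_k-x\|^2\le2\Psi(x)+c_k\|y_k-x\|^2.\tag{6}$$

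*Proof:* Omit the index $k$, except in $x_k$. The function $h(x):=Q_L(x,y)-\frac L2\|x-y\|^2$ is convex, and $h\le\Psi$ because $f$ is convex. With $m:=(y+w)/2$, Step 7 says that

$$h(z)=\Psi(x_k)+L\left(\tfrac\eta2-1\right)\|y-z\|^2=\Psi(x_k)+L\langle y-z,z-m\rangle.$$

Proposition 1 and the identity $L(y-z)=c(y-w)$ now give

$$\Psi(x)\ge h(x)\ge\Psi(x_k)+c\langle y-w,x-m\rangle=\Psi(x_k)+\frac c2\left(\|w-x\|^2-\|y-x\|^2\right).\quad■$$

**Theorem 3.** *Let $x^*$ be a minimizer of the $\Psi$ in (1). Suppose that Algorithm 1 yields $\eta_k>0$ for $1\le k\le N$, and put*

$$C_k:=c_1\prod_{j=1}^{k-1}\max\{1,c_{j+1}/c_j\}.$$

*Then, for $1\le k\le N$,*

$$\Psi(x_k)-\Psi(x^*)\le\frac{C_k\|x_0-x^*\|^2}{2t_k^2}\le\frac{2C_k\|x_0-x^*\|^2}{(k+1)^2}.\tag{7}$$

*Proof:* The algorithm is unaffected by moving the origin or by adding a constant to $f$. So assume that $x^*=0$ and $\Psi(0)=0$, whence $\Psi\ge0$. Put

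$$p_k:=(1-1/t_k)\,x_{k-1},\qquad E_k:=t_k^2\left(2\Psi(x_k)+c_k\|w_k-p_k\|^2\right).$$

Convexity gives $t_{k+1}^2\Psi(p_{k+1})\le t_{k+1}(t_{k+1}-1)\Psi(x_k)=t_k^2\Psi(x_k)$, and (5) says that $t_{k+1}(y_{k+1}-p_{k+1})=t_k(w_k-p_k)$. Applying Lemma 2 at $p_{k+1}$ and then these two facts, we get, for $1\le k<N$,

$$\begin{aligned}
E_{k+1}&\le t_{k+1}^2\left(2\Psi(p_{k+1})+c_{k+1}\|y_{k+1}-p_{k+1}\|^2\right)\\
&\le t_k^2\left(2\Psi(x_k)+c_{k+1}\|w_k-p_k\|^2\right)\\
&\le\max\{1,c_{k+1}/c_k\}\,E_k.
\end{aligned}\tag{8}$$

Lemma 2 at $p_1=0$ reads $E_1\le c_1\|x_0\|^2$. Hence $2t_k^2\Psi(x_k)\le E_k\le C_k\|x_0\|^2$, and (7) follows since $t_k\ge(k+1)/2$. ■

**Corollary 4** (Theorem 5 of [7]). *Let $x^*$ be a minimizer of the $\Psi$ in (1), and suppose that (3) holds for $1\le k\le N$. If $L_k/\eta_k\le L_{k+1}/\eta_{k+1}$ for $1\le k<N$, then, for $1\le k\le N$,*

$$\Psi(x_k)-\Psi(x^*)\le\frac{2L_k\|x_0-x^*\|^2}{\eta_k(k+1)^2}.\tag{9}$$

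*If $L_k/\eta_k\ge L_{k+1}/\eta_{k+1}$ for $1\le k<N$, then, for $1\le k\le N$,*

$$\Psi(x_k)-\Psi(x^*)\le\frac{2L_1\|x_0-x^*\|^2}{\eta_1(k+1)^2}.\tag{10}$$

*Proof:* Step 5 gives $\Psi(x_k)\le\Psi(z_k)$, so (3) implies $\eta_k>0$. In the first case $C_k=c_k$, and in the second $C_k=c_1$. ■

## V. EXAMPLES

These examples are not needed for the proof. Both use $n=1$, $f=0$, $\phi(x)=|x|$ and $\bar x_k=z_k$, so that $x^*=0$. If $y_k$ is real and exceeds $1/L_k$, then $z_k=y_k-1/L_k$. If also $z_k<x_{k-1}$, then $x_k=z_k$, the left-hand side of (3) equals 2, and $\eta_k=2$.

**a) The first bound in (7) is attained for every $N$.** Take $L_k=2$ and $x_0=t_N^2$, and put $t_0=0$. We claim that, for $1\le k\le N$,

$$y_k=t_N^2-\tfrac12(t_k^2-1),\qquad x_k=t_N^2-\tfrac12t_k^2.$$

The first formula holds for $k=1$. If it holds for $k$, and the second holds for $k-1$, then $x_k=z_k=y_k-\frac12$, which is the second formula for $k$. Since $x_k-x_{k-1}=-t_k/2$, Step 8 gives

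$$y_{k+1}=x_k-\frac{t_k^2}{2t_{k+1}}=x_k-\tfrac12(t_{k+1}-1)=t_N^2-\tfrac12(t_{k+1}^2-1).$$

This proves the claim. Here $C_N=1$ and $\Psi(x_N)=t_N^2/2=|x_0|^2/(2t_N^2)$. In this example the algorithm is Güler's second accelerated proximal point method [15], whose worst case is studied in [16].

**b) The direction of the hypothesis for (10) matters.** In the copy of the author manuscript of [7] that we used, this hypothesis appears with "$\le$", while the proof there uses "$\ge$". The latter is the correct reading. Take $x_0=2$, $L_1=2$ and $L_2=4$. Then $c_1=1<c_2=2$, $x_1=3/2$ and $x_2=(6-\sqrt5)/4>0.94$. The right-hand side of (10) for $k=2$ is only $8/9$.

## VI. DISCUSSION

Table I compares the available arguments. The analysis in [7] occupies its displays (16)–(47). It introduces two gap variables, tests its key inequality at both $x_k$ and $x^*$, and completes a square that depends on $\eta_k$. It then completes a second square for the first iteration and sums the two monotone cases separately. Here the one identity for squared norms is the last step of Lemma 2. That lemma covers the first iteration as it stands, and (8) covers both cases.

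**Table I:** Proofs for the momentum formula of Step 8.

| Proof | Ratios $L_k/\eta_k$ covered | Test points per iteration | Handling of the extra term |
|---|---|---|---|
| [7] | nondecreasing or nonincreasing, separately | 2 | expanded in the recursion |
| [8, Theorem 1] | nondecreasing | 2 | expanded in the recursion |
| [9, Theorem 2] | constant | 2 | expanded in the recursion |
| Theorem 3 | any positive values | 1 | absorbed in $w_k$ |

The table concerns only the theorem at hand. The paper [8] also permits larger values of $\eta_k$ than Step 7 does, and [9] also treats strongly convex problems.

The potential $E_k$ is not new: up to scaling and indexing, it underlies all three earlier proofs. When $\eta_k=1$ and $L_k$ is constant, (8) is the familiar FISTA argument of [10]–[12], and we claim no simplification of that special case. What the relaxed point achieves is that the general theorem needs only one more line in the recursion, the last line of (8).

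Theorem 3 uses neither a Lipschitz constant for $\nabla f$ nor the decrease of $\Psi(x_k)$. It also gives a partial answer to the conjecture in [7] that the monotonicity of the ratios can be weakened. In an infinite run with all $\eta_k>0$, the rate is $O(1/k^2)$ whenever $\sum_k\max\{0,\log(c_{k+1}/c_k)\}<\infty$. This is the analogue of the summability condition in [13]. If the ratios oscillate persistently, then $C_k$ can grow quickly and (7) may be uninformative. We make no claim about the rate in that situation.

## VII. SUMMARY

Written in terms of the relaxed point $w_k$, the variable acceleration step of MFISTA-VA yields a three-point inequality and its momentum step becomes that of MFISTA. For positive $\eta_k$, one application of the inequality per iteration gives the bound (7). This bound contains both parts of the convergence theorem of [7].

## Appendix

We identify $\mathbb{C}^n$ with $\mathbb{R}^{2n}$ by separating real and imaginary parts. Then $\langle a,b\rangle=\Re\sum_j\overline{a_j}\,b_j$ is the Euclidean scalar product, and convexity, differentiability and gradients have their real meanings. In particular, $f(x)\ge f(y)+\langle\nabla f(y),x-y\rangle$ for convex differentiable $f$. These are the conventions of [7].

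The function $Q_L(x,y)$ differs from $\phi(x)+\frac L2\|x-(y-\frac1L\nabla f(y))\|^2$ by a term independent of $x$. So our $P_L$ is the proximal-gradient operator of [7].
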